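\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\operatorname{val}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ADV}{\operatorname{ADV}^{\pm}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}

\title[Many Search Problems At Once]{Many Search Problems At Once:\\ Exact Quantum Query Rates For Cartesian Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A prize is hidden in one of $N$ boxes according to a fixed density $p$, and a quantum searcher is given $k$ independent copies of this problem. Work is the number of queries, and a query may address the copies in superposition. We show that locating all $k$ prizes, with any fixed probability strictly between 0 and 1, takes $kL+O(\sqrt k)$ queries, where $L^2$ is the minimum over densities $q$ of $\sum_{i<j}p(i)p(j)/(q(i)+q(j))$.

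This is one case of a theorem about every fixed finite query problem. As $k\to\infty$ the work per copy tends exactly to an adversary bound. For a Boolean function $f$ in the worst case the limit is $\frac12\ADV(f)$. With fewer queries per copy the probability of success falls exponentially in $k$, and the exponent is exactly a Legendre transform of the logarithm of a multiplicative adversary program for one copy. Thus we obtain direct sum and direct product theorems for quantum queries in which no constant factor is lost.
\end{abstract}
\maketitle

\section{Many Problems}\label{sec:1}

A prize lies in one of a row of $N$ boxes, and it is in box $i$ with known probability $p(i)$. Buck and Wiedemann \cite{BW} compared the least expected work of finding it with $\|p\|_{\frac12}=(\sum_i\sqrt{p(i)})^2$. They then used Chernoff tilting to find the asymptotic work for the Cartesian power $p^{\times k}$. In their power a guess can only be tested as a whole. We keep the density $p^{\times k}$ but allow each of the $k$ rows to be examined separately, as happens when $k$ unrelated keys are wanted. How much work is needed per row?

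A classical searcher may as well take the rows one after another. A quantum searcher could do the same. For uniform $p$, Grover's algorithm uses about $\frac\pi4\sqrt N$ queries on each row, and for one row and nearly certain success this is optimal \cite{Grover,Zalka}. Stopping early reduces the mean to about $0.690\sqrt N$ \cite{BBHT}, and weak measurements reduce it to about $0.643\sqrt N$ \cite{FH}. Constants for searches over several registers are also studied in \cite{Shi}. For a general decreasing $p$, the expected work on one row is of order $\sum_i p(i)\sqrt i$ \cite{Mon}. For many rows there turns out to be an exact answer, valid for every $N$ and $p$.

Throughout the paper only queries are counted. One query may address different rows in superposition, and a box need only be named, not opened. The problem is held fixed as $k\to\infty$, and implied constants may depend on the problem and on $\epsilon$.

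\begin{theorem}\label{thm:boxes}
Let $p$ be a positive density on $N\geq2$ boxes and let $0<\epsilon<1$. The least number of quantum queries which locates $k$ independently hidden prizes with probability at least $1-\epsilon$ is $kL+O(\sqrt k)$, where
$$
L=\min_q\left(\sum_{i<j}\frac{p(i)p(j)}{q(i)+q(j)}\right)^{1/2}
$$
and $q$ ranges over densities on the boxes. For uniform $p$ we have $L=\frac12\sqrt{N-1}$.
\end{theorem}

Very little of the proof concerns boxes. For any finite query problem, whether a function or a relation, we find the work per copy (Theorem~\ref{thm:sum}). In particular, computing $k$ copies of a Boolean function $f$ in the worst case takes
\begin{equation}\label{eqn:intro1}
\tfrac12\ADV(f)\,k+O(\sqrt k)
\end{equation}
queries, where $\ADV$ is the general adversary bound \cite{HLS}. We also find what can be done with less work. If $P_k(n)$ is the best probability of solving all $k$ copies with $n$ queries, then for every $R>0$
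\begin{equation}\label{eqn:intro2}
\lim_{k\to\infty}\frac1k\log P_k(\lfloor Rk\rfloor)=\inf_{\lambda>0}\bigl(\lambda R+\log S(\lambda)\bigr),
\end{equation}
where $S(\lambda)$ is a semidefinite program for a single copy (Theorem~\ref{thm:exp}). There are similar formulas for the worst case, for solving a given fraction of the copies, and for guessing the parity of the answers.

Results of this kind are known up to constant factors, in the work for \eqref{eqn:intro1} and in the rate and the exponent for \eqref{eqn:intro2}. Direct sum theorems appear in \cite{ACLT,LMRSS} and strong direct product theorems in \cite{KSW,Spalek,Sherstov,LR}. See \cite{BE,BKW} for recent distributional and selective versions, and \cite{Suruga} for the classical work per copy. The model for an exact result is van Dam's algorithm \cite{vD}, which reads $k$ bits with $k/2+O(\sqrt k)$ queries. To our knowledge the limits have not been identified in general.

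Several tools are borrowed. The feedback strategies below, their composition, and the program which defines $L$ come from the work of Belovs and Yolcu \cite{BY} and of Belovs, Jeffery and Yolcu \cite{BJY}, who call such strategies transducers. The upper bound in \eqref{eqn:intro2} is the multiplicative adversary argument of \v Spalek \cite{Spalek}. Discounting the score at each query was used for classical decision trees by Ben-David and Blais \cite{BB}. What we add is the proof that the resulting bounds are the exact rates for ordinary algorithms.

\section{A Strategy With Feedback}\label{sec:2}

A \emph{problem} consists of a set of inputs $X\subseteq\mathbf Z_m^N$, a positive density $p$ on $X$, a finite set of answers $Y$, and a \emph{score} $w(x,y)$. We allow two kinds of score. A \emph{nonnegative score} has $0\leq w\leq1$ and is not identically zero. A \emph{sign score} has the form $w(x,y)=f(x)s(y)$, where $f$ and $s$ have values in $\{1,-1\}$ and $s$ takes both values. The most important case is a \emph{success score}, which is 1 for a right answer and 0 for a wrong one, every input having at least one right answer.

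In the Cartesian product of two problems, inputs and answers are concatenated, while densities and scores are multiplied. For success scores this asks that all the answers be right. For sign scores it asks for the parity of the answers.

The standard query is $|\ell,a\rangle\mapsto|\ell,a+x_\ell\rangle$. In the Fourier basis it multiplies the \emph{question} $j=(\ell,b)$ by the phase $o_j(x)=e^{2\pi ibx_\ell/m}$. Accordingly, a \emph{query space} is a Hilbert space $\cQ=\bigoplus_j\cQ_j$, on which $O_x$ acts by multiplying $\cQ_j$ by $o_j(x)$. Questions with $b=0$ are \emph{blank} and have no effect. Changing $b$ to $-b$ shows that $O_x^*$ is also a query. An \emph{answer space} is a Hilbert space $\cA=\bigoplus_y\cA_y$, with projections $M_y$. All spaces have finite dimension, and inner products are linear in the second variable.

An \emph{$n$-query algorithm} produces the vectors
$$
\psi_x=U_nO_xU_{n-1}\cdots U_1O_xU_0(1)
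$$
in an answer space. Here the $U_t$ are linear contractions which do not depend on $x$, and $U_0$ has domain $\mathbf C$. The \emph{value} of any family of vectors $\psi_x\in\cA$ is
$$
\val(\psi)=\sum_{x,y}p(x)w(x,y)\|M_y\psi_x\|^2.
$$
Let $P(n)$ be the supremum of the values of $n$-query algorithms, and let $P_k(n)$ be the same quantity for the $k$th power of the problem.

This agrees with the usual model. Indeed, a contraction $U$ extends to the isometry $u\mapsto Uu\oplus(I-U^*U)^{1/2}u$. The second part can be left on a blank question and answered at the end by a random guess (a fair sign, in the case of a sign score), and this does not lower the value.

Now consider a strategy which has no clock, and simply feeds part of its output back to itself through the oracle.

\begin{definition}
A \emph{feedback strategy} is a contraction
$$
T=\begin{pmatrix}a&C\\ b&D\end{pmatrix}:\ \mathbf C\oplus\cQ\to\cA\oplus\cQ .
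$$
For $|z|<1$, its \emph{output} $\psi_x(z)$ and \emph{loop vector} $v_x(z)$ are defined by
\begin{equation}\label{eqn:loop}
T\bigl(1\oplus zO_xv_x(z)\bigr)=\psi_x(z)\oplus v_x(z).
\end{equation}
\end{definition}

The factor $z$ is a discount applied at each query. Equation \eqref{eqn:loop} has the unique solution $v_x(z)=(I-zDO_x)^{-1}b$. Since $T$ is a contraction,
\begin{equation}\label{eqn:energy}
\|\psi_x(z)\|^2+(1-|z|^2)\|v_x(z)\|^2\leq1.
\end{equation}
Expanding the inverse gives
\begin{equation}\label{eqn:series}
\psi_x(z)=\sum_{n\geq0}z^n\psi_x^{(n)},\qquad \psi_x^{(0)}=a,\qquad \psi_x^{(n)}=CO_x(DO_x)^{n-1}b\quad(n\geq1).
\end{equation}
The blocks of $T$ are contractions. Therefore \emph{the coefficient of $z^n$ is produced by an $n$-query algorithm}. This observation is the link between feedback and ordinary algorithms.

\begin{lemma}\label{lem:product}
If two problems have feedback strategies with outputs $\psi_x(z)$ and $\psi'_{x'}(z)$, then their product has one with output $\psi_x(z)\otimes\psi'_{x'}(z)$.
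\end{lemma}
\begin{proof}
Use the query space $\cQ\oplus(\cA\otimes\cQ')$, whose first part asks about $x$ and whose second part asks about $x'$. Apply $T$ to $\mathbf C\oplus\cQ$, and then apply $I\otimes T'$ to $\cA\oplus(\cA\otimes\cQ')$, each time leaving the remaining summand alone. The composite is a contraction. It satisfies \eqref{eqn:loop} with the stated output and with loop vector $v_x(z)\oplus(\psi_x(z)\otimes v'_{x'}(z))$.
\end{proof}

\section{How Good Is Feedback?}\label{sec:3}

We first find the best feedback strategy for a given discount. The matrices in this section are indexed by $X$. Let $\delta$ be the vector with entries $\sqrt{p(x)}$, and let $\Omega_j$ and $W_y$ be the diagonal matrices with entries $o_j(x)$ and $w(x,y)$.

\begin{definition}
For $\lambda>0$ let $S(\lambda)$ be the infimum of $\delta^*\Gamma\delta$ over matrices $\Gamma\succeq0$ such that
\begin{equation}\label{eqn:dual}
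W_y\preceq\Gamma\ \text{ for all }y,\qquad \Omega_j^*\Gamma\Omega_j\preceq e^\lambda\Gamma\ \text{ for all }j.
\end{equation}
\end{definition}

The second condition is the one which defines a multiplicative adversary. The next theorem applies the Gram matrix argument of \cite{BY} to the discounted oracle $zO_x$.

\begin{theorem}\label{thm:sdp}
Let $z=e^{-\lambda/2}$. The maximum of $\val(\psi(z))$ over feedback strategies is attained and equals $S(\lambda)$.
\end{theorem}
\begin{proof}
To a family of vectors $u_x$ attach the matrix whose $(x,x')$ entry is $\sqrt{p(x)p(x')}\ip{u_{x'}}{u_x}$. Every positive semidefinite matrix arises in this way. A contraction carrying one family to another exists exactly when the matrix of the first dominates that of the second.

Let $\rho_j$ be the matrix of the $\cQ_j$ components of the loop vectors, and let $\sigma_y$ be the matrix of the vectors $M_y\psi_x(z)$. By \eqref{eqn:loop}, positive semidefinite matrices $\rho_j,\sigma_y$ come from some feedback strategy if and only if
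\begin{equation}\label{eqn:primal}
\Delta:=\delta\delta^*+e^{-\lambda}\sum_j\Omega_j\rho_j\Omega_j^*-\sum_j\rho_j-\sum_y\sigma_y\succeq0.
\end{equation}
The value is $\sum_y\tr W_y\sigma_y$. With a multiplier $\Gamma\succeq0$ for \eqref{eqn:primal}, the Lagrangian is
$$
\delta^*\Gamma\delta+\sum_y\tr\bigl((W_y-\Gamma)\sigma_y\bigr)+\sum_j\tr\bigl((e^{-\lambda}\Omega_j^*\Gamma\Omega_j-\Gamma)\rho_j\bigr).
$$
Hence the dual program is $S(\lambda)$. The matrix $\Gamma=2I$ is strictly feasible for it, so there is no duality gap and the maximum is attained.
\end{proof}

We can now compare feedback with ordinary algorithms. As in \cite{BW}, the comparison involves the $\frac12$-norm, this time of the sequence $e^{-\lambda n}P(n)$.

\begin{theorem}\label{thm:sandwich}
For every $n$ we have $e^{-\lambda n}P(n)\leq S(\lambda)$. In the other direction,
\begin{align}
S(\lambda)&\leq\Bigl(\sum_{n\geq0}\sqrt{e^{-\lambda n}P(n)}\Bigr)^2&&\text{for a nonnegative score,}\label{eqn:half}\\
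S(\lambda)&\leq\sum_{t\geq0}(t+1)e^{-\lambda t/2}P(\lceil t/2\rceil)&&\text{for a sign score.}\label{eqn:sign}
\end{align}
\end{theorem}
\begin{proof}
Given an $n$-query algorithm, let $\cQ$ be the direct sum of its $n$ query spaces, and let $T$ carry each stage to the next by the appropriate $U_t$. This feedback strategy has output $z^n\psi_x$, and the first inequality follows from Theorem~\ref{thm:sdp}.

Now take a best feedback strategy. For a nonnegative score, $\val^{1/2}$ is a seminorm on families of vectors. Since $\val(\psi^{(n)})\leq P(n)$, the triangle inequality applied to \eqref{eqn:series} gives \eqref{eqn:half}.

For a sign score put $M=\sum_ys(y)M_y$. Then
$$
S(\lambda)=\sum_{n,n'}z^{n+n'}\sum_xp(x)f(x)\operatorname{Re}\ip{\psi_x^{(n)}}{M\psi_x^{(n')}}.
$$
The inner product is a product of fixed contractions and $t=n+n'$ factors $O_x$ or $O_x^*$. Cut this product in the middle. It becomes $\ip{\alpha_x}{\beta_x}$, where $\alpha_x$ and $\beta_x$ are each produced with at most $\lceil t/2\rceil$ queries. Running the two algorithms in superposition and applying a Hadamard transform produces $\frac12(\alpha_x+\beta_x)\oplus\frac12(\alpha_x-\beta_x)$. If the first part answers with sign $1$ and the second with sign $-1$, the mean sign is $\operatorname{Re}\ip{\alpha_x}{\beta_x}$. So the sum over $x$ is at most $P(\lceil t/2\rceil)$, which proves \eqref{eqn:sign}.
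\end{proof}

\section{Cartesian Powers}\label{sec:4}

The numbers $P(n)$ obey no simple rule under products. The discounted value does.

\begin{lemma}\label{lem:mult}
The value of the program $S(\lambda)$ for the $k$th power of a problem is $S(\lambda)^k$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:product} and Theorem~\ref{thm:sdp} it is at least $S(\lambda)^k$. Conversely, let $\Gamma$ satisfy \eqref{eqn:dual}. For either kind of score we have $-\Gamma\preceq W_y\preceq\Gamma$, so $W_y=\Gamma^{1/2}B_y\Gamma^{1/2}$ for a Hermitian contraction $B_y$. It follows that $W_{y_1}\otimes\cdots\otimes W_{y_k}\preceq\Gamma^{\otimes k}$. A question acts on only one tensor factor, so $\Gamma^{\otimes k}$ also satisfies the second condition of \eqref{eqn:dual}, with the same $\lambda$.
\end{proof}

It remains to choose the discount which suits a given budget. This is the role that tilting plays in \cite{BW}. We allow several budgets at once, and read inequalities between vectors coordinate by coordinate.

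\begin{lemma}\label{lem:tilt}
Let $V(k,\mathbf n)\geq0$ be defined for $k\geq1$ and $\mathbf n\in\mathbf Z_{\geq0}^d$. Suppose that $V$ is nondecreasing in $\mathbf n$, that $V(k,\mathbf n)^{1/k}$ is bounded, that $V(1,\mathbf n_0)>0$ for some $\mathbf n_0$, and that
$$
V(k+k',\mathbf n+\mathbf n')\geq V(k,\mathbf n)V(k',\mathbf n').
$$
Let $\mathbf R$ be a real vector such that $V(k,\mathbf n)>0$ for some $k$ and some $\mathbf n<k\mathbf R$. Then $E=\lim_k k^{-1}\log V(k,\lfloor k\mathbf R\rfloor)$ exists, and there is a vector $\mu\geq0$ such that for all $k$ and $\mathbf n$
$$
V(k,\mathbf n)\leq\exp\bigl(kE+\mu\cdot(\mathbf n-k\mathbf R)\bigr).
$$
\end{lemma}
\begin{proof}
Consider the pairs $(\mathbf r,t)$ such that $V(k,\mathbf n)\geq e^{kt}$ for some $k$ and some $\mathbf n\leq k\mathbf r$. Combining $k'$ copies of $(k,\mathbf n)$ with $k$ copies of $(k',\mathbf n')$ shows that this set contains the midpoint of any two of its points. Its closure is therefore convex. The upper boundary $F(\mathbf r)$ of the closure is concave, nondecreasing, and finite near $\mathbf R$. So $F$ is continuous at $\mathbf R$ and has a supergradient $\mu\geq0$ there. With $E=F(\mathbf R)$ this gives the displayed inequality, and shows that the upper limit is at most $E$.

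Let $\eta>0$. By continuity there are $k_1$ and $\mathbf n_1<k_1\mathbf R$ with $V(k_1,\mathbf n_1)\geq e^{k_1(E-\eta)}$. Make up $k$ from $\lfloor k/k_1\rfloor$ copies of $(k_1,\mathbf n_1)$ and fewer than $k_1$ copies of $(1,\mathbf n_0)$. For large $k$ this stays within the budget $k\mathbf R$, so the lower limit is at least $E-\eta$.
\end{proof}

Let $R_0=\inf\{n/k\mid P_k(n)>0\}$. For a nonnegative score $R_0=0$. For a sign score it is the rate below which no correlation at all with the parity is possible.

\begin{theorem}\label{thm:exp}
For a problem with a nonnegative score or a sign score, $P_k(n)\leq e^{\lambda n}S(\lambda)^k$ for all $k$, $n$ and $\lambda>0$. This bound has the exact exponent: for every $R>R_0$,
$$
\lim_{k\to\infty}\frac1k\log P_k(\lfloor Rk\rfloor)=E(R):=\inf_{\lambda>0}\bigl(\lambda R+\log S(\lambda)\bigr).
$$
\end{theorem}
\begin{proof}
The first statement follows from Theorem~\ref{thm:sandwich} and Lemma~\ref{lem:mult}.

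Running two algorithms in turn multiplies their values, and $P_1(N)>0$ because $N$ queries reveal the input. So Lemma~\ref{lem:tilt} applies to $P_k(n)$. The limit exists, and we call it $E$. The first statement gives $E\leq E(R)$. The lemma also gives a number $\mu\geq0$ with
$$
P_k(n)\leq e^{k(E-\mu R)}e^{\mu n}\qquad\text{for all }k,n.
$$
Take $\lambda>\mu$ and substitute this bound into \eqref{eqn:half} or \eqref{eqn:sign} for the $k$th power. The series converges, and by Lemma~\ref{lem:mult} we get
$$
S(\lambda)^k\leq c\,e^{k(E-\mu R)},
$$
where $c$ does not depend on $k$. Hence $\log S(\lambda)\leq E-\mu R$, and so $E(R)\leq E+(\lambda-\mu)R$. Now let $\lambda$ decrease to $\mu$.
\end{proof}

A second tilt lets the searcher make some mistakes. Given a success score, let $E_\beta(R)$ be the exponent obtained when a wrong answer scores $e^{-\beta}$ instead of 0.

\begin{corollary}\label{cor:mistakes}
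For a problem with a success score, let $P_k(n,d)$ be the best probability of giving at most $d$ wrong answers with $n$ queries. For $R>0$ and $\phi>0$,
$$
\lim_{k\to\infty}\frac1k\log P_k(\lfloor Rk\rfloor,\lfloor\phi k\rfloor)=\min_{\beta\geq0}\bigl(\beta\phi+E_\beta(R)\bigr).
$$
\end{corollary}
\begin{proof}
Lemma~\ref{lem:tilt} gives a limit $E$ and a vector $(\mu_1,\mu_2)$. The best value for the modified score lies between $\max_de^{-\beta d}P_k(n,d)$ and $\sum_{d=0}^ke^{-\beta d}P_k(n,d)$. The lower estimate gives $E_\beta(R)\geq E-\beta\phi$ for every $\beta\geq0$. For $\beta=\mu_2$ and $n=\lfloor Rk\rfloor$, each term of the sum is at most $e^{k(E-\beta\phi)}$, so equality holds for that $\beta$.
\end{proof}

The same method removes the density. Let $P_k^*(n)$ be the best probability of success that $n$ queries can guarantee on every input in $X^k$. Write $E(R;p)$ to show the dependence of $E(R)$ on $p$.

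\begin{theorem}\label{thm:worst}
For a success score and every $R>0$,
$$
\lim_{k\to\infty}\frac1k\log P^*_k(\lfloor Rk\rfloor)=E^*(R):=\inf_pE(R;p),
$$
where $p$ ranges over the positive densities on $X$.
\end{theorem}
\begin{proof}
Since $P_k^*\leq P_k$ for each $p$, only the lower bound needs proof. Fix $0<\eta<1$. The \emph{counts} of an input in $X^k$ are the numbers of times each $x\in X$ occurs in it. There are at most $(k+1)^{|X|}$ count vectors. Let $H$ denote entropy.

We first treat inputs whose counts are nearly proportional to a positive density $\nu$. Let $V(k;n,\mathbf c)$ be the supremum, over $n$-query algorithms, of the \emph{sum} of the success probabilities on all inputs with counts at most $\mathbf c$. Apply Lemma~\ref{lem:tilt} at the point $(R,\nu+\kappa\mathbf 1)$, where $\kappa>0$. It gives a limit $E$ and numbers $\mu_x\geq0$ such that, for $n\leq Rk$,
$$
V(k;n,\mathbf c)\leq\exp\Bigl(kE+\sum_x\mu_x(c_x-k\nu(x))\Bigr).
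$$
Take $p(x)$ proportional to $e^{-\mu_x}$. When $\mathbf c$ has total $k$ we obtain
$$
V(k;n,\mathbf c)\prod_xp(x)^{c_x}\leq\exp\Bigl(kE+k\sum_x\nu(x)\log p(x)\Bigr)\leq e^{k(E-H(\nu))}.
$$
Summing over $\mathbf c$ and using Theorem~\ref{thm:exp} shows that $E\geq E^*(R)+H(\nu)$.

So for large $K$ there are an algorithm with $\lfloor RK\rfloor$ queries and a count vector $\mathbf c\leq K(\nu+\kappa\mathbf 1)$, of total $K$, on whose inputs the success probabilities sum to at least $e^{K(E^*(R)+H(\nu)-\eta/2)}$. Choose $\kappa$ small enough that necessarily $\mathbf c\geq(1-\eta)K\nu$ and $H(\mathbf c/K)\leq H(\nu)+\eta/2$. At most $e^{KH(\mathbf c/K)}$ inputs have counts $\mathbf c$. If the algorithm first permutes the copies at random, it therefore succeeds on every one of these inputs with probability at least $e^{K(E^*(R)-\eta)}$.

By compactness there is a finite list of positive densities $\nu$ such that every density $\pi$ satisfies $(1-\eta)\pi\leq\nu$ for one of them. Given $k$ copies, put $K=\lceil k/(1-\eta)^2\rceil$ and guess their counts $k\pi$ at random. For the corresponding $\nu$ and $\mathbf c$ we have $k\pi\leq\mathbf c$. Append $K-k$ known inputs to bring the guessed counts up to $\mathbf c$, and run the algorithm above, simulating the questions about the known inputs. For large $k$ this proves
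$$
P^*_k(\lfloor RK\rfloor)\geq(k+1)^{-|X|}e^{K(E^*(R)-\eta)}.
$$
Use this with $R'<R$ in place of $R$ and let $\eta\to0$. The lower limit in the theorem is then at least $E^*(R')$. Finally, $E^*$ is concave and lies between $-\log|Y|$ and $0$, so it is continuous at $R$.
\end{proof}

\section{The Connection With The Adversary Bound}\label{sec:5}

In this section the score is a success score. We locate the rate at which the exponent reaches zero, and show that just above this rate success is nearly certain.

\begin{definition}
A \emph{solution} consists of vectors $v_x$ in a query space and unit vectors $\psi_x$ in an answer space, with $\psi_x$ supported on the right answers for $x$, such that for all $x,x'\in X$
\begin{equation}\label{eqn:adv}
\ip{v_x}{v_{x'}}-\ip{O_xv_x}{O_{x'}v_{x'}}=1-\ip{\psi_x}{\psi_{x'}}.
\end{equation}
Let $L$ be the minimum of $\sum_xp(x)\|v_x\|^2$ over solutions, and let $L^*$ be the minimum of $\max_x\|v_x\|^2$.
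\end{definition}

This is the adversary bound in the form given by Belovs and Yolcu \cite{BY}. They show that it is the exact cost in a ``Las Vegas'' model, where a query is charged only the squared norm of the part of the state on which it acts. Their conversion to an ordinary algorithm loses a factor which grows as the error shrinks.

For unit vectors $\psi_x$, the equations with $x=x'$ hold automatically. Any other equation can be \emph{repaired} by itself. Choose a question $j$ with $o_j(x)\neq o_j(x')$. Add a new coordinate to $\cQ_j$, in which $v_x$ and $v_{x'}$ have entries $s$ and $s'$ and all the other vectors vanish. The left side of \eqref{eqn:adv} changes by
$$
\bar ss'\bigl(1-\overline{o_j(x)}o_j(x')\bigr),
$$
and no other pair of inputs is affected. So an error of size $t$ can be removed by adding $O(t)$ to $\|v_x\|^2$ and $\|v_{x'}\|^2$. In particular solutions exist. Both minima are attained, by compactness of the relevant Gram matrices.

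\begin{lemma}\label{lem:slope}
There is a constant $c>0$ such that $S(\lambda)\leq\exp(-L\lambda+c\lambda^2)$ for all $\lambda>0$.
\end{lemma}
\begin{proof}
Put $\eta=1-e^{-\lambda}$ and $S=S(\lambda)$. Let $\psi_x$ and $v_x$ be the output and loop vector of a best feedback strategy at $z=e^{-\lambda/2}$. Let $\psi'_x$ be the projection of $\psi_x$ on the right answers, so that $S=\sum_xp(x)\|\psi_x'\|^2$. Put $\ell=\sum_xp(x)\|v_x\|^2$. Taking the trace in \eqref{eqn:primal} gives
$$
1-S=\eta\ell+\kappa,\qquad\text{where}\quad\kappa=\tr\Delta+\sum_xp(x)\|\psi_x-\psi_x'\|^2 .
$$
Clearly $0\leq\kappa\leq1$. Since $P(N)=1$, Theorem~\ref{thm:sandwich} gives $1-S\leq N\eta$. It follows that $\ell\leq N$ and, by \eqref{eqn:energy}, that $0\leq1-\|\psi'_x\|^2=O(\eta)$. Thus each $\psi_x$ is within $O(\eta+\sqrt\kappa)$ of a unit vector supported on the right answers.

The entries of $\Delta$ are at most $\kappa$ in modulus, and the $v_x$ are bounded. So these unit vectors, together with the $v_x$, satisfy \eqref{eqn:adv} with errors $O(\eta+\sqrt\kappa)$. Repairing the errors shows that $L\leq\ell+c_1(\eta+\sqrt\kappa)$, with $c_1$ independent of $\lambda$. Therefore
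$$
1-S\geq\eta L-c_1\eta^2-c_1\eta\sqrt\kappa+\kappa\geq\eta L-(c_1+c_1^2/4)\eta^2.
$$
The lemma follows from $S\leq e^{S-1}$ and $\lambda-\lambda^2/2\leq\eta\leq\lambda$.
\end{proof}

For nearly certain success a single coefficient of \eqref{eqn:series} is not enough. Instead we feed the strategy a smooth pulse of length about $\sqrt k$. Each copy of the problem delays the pulse by at most $\|v_x\|^2$ queries and hardly changes its shape.

\begin{lemma}\label{lem:pulse}
Fix a solution. For all positive integers $k$ and $h\leq n$, there is an $n$-query algorithm for the $k$th power which fails with probability $O(k/h^2+1/h)$ on every input $(x_1,\dots,x_k)$ with $\sum_r\|v_{x_r}\|^2\leq n-h$.
\end{lemma}
\begin{proof}
By \eqref{eqn:adv}, the map $1\oplus O_xv_x\mapsto\psi_x\oplus v_x$ preserves inner products. It therefore extends to a feedback strategy $T$. Put $g_x(z)=\ip{\psi_x}{\psi_x(z)}$. This is a rational function, and $|g_x|\leq1$ in the open unit disc by \eqref{eqn:energy}. Hence it has no pole in the closed disc.

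A contraction which preserves the norm of a vector preserves all inner products with that vector. Taking the inner product of $1\oplus O_xv_x$ with $1\oplus zO_xv_x(z)$, before and after applying $T$, we find
$$
1-g_x(z)=(1-z)\ip{v_x}{v_x(z)}.
$$
For $0<z<1$, inequality \eqref{eqn:energy} gives $(1-z^2)\|v_x(z)\|^2\leq1-|g_x(z)|^2\leq2|1-g_x(z)|$. With the Cauchy--Schwarz inequality this yields
$$
|1-g_x(z)|\leq\frac{2(1-z)}{1+z}\|v_x\|^2.
$$
So $g_x(1)=1$, and $d_x=g_x'(1)$ has modulus at most $\|v_x\|^2$. Since $\operatorname{Re}g_x\leq1$ in the disc, $d_x$ is real and nonnegative. By Taylor's theorem, $g_x(e^{i\theta})=e^{id_x\theta}+O(\theta^2)$ for $|\theta|\leq\pi$.

For an input as in the statement, put $G=\prod_rg_{x_r}$ and $d=\lceil\sum_rd_{x_r}\rceil$. Then $0\leq d\leq n-h$. All the factors have modulus at most 1, so their errors add, and
\begin{equation}\label{eqn:delay}
G(e^{i\theta})=e^{id\theta}+O(k\theta^2+|\theta|).
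\end{equation}

Let $\alpha(z)=\sum_{t=0}^h\alpha_tz^t$, where $\alpha_t$ is proportional to $\min(t+1,h+1-t)$ and $\sum_t\alpha_t^2=1$. The squares of the coefficients of $(1-z)\alpha(z)$ sum to $O(h^{-2})$. By Parseval's identity,
\begin{equation}\label{eqn:smooth}
\int_{-\pi}^\pi\theta^2|\alpha(e^{i\theta})|^2\,d\theta=O(h^{-2}).
\end{equation}

Lemma~\ref{lem:product} gives a feedback strategy for the $k$th power with output $\Psi(z)=\bigotimes_r\psi_{x_r}(z)$. The algorithm starts with the amplitudes $\alpha_t$ in separate waiting coordinates and with zero in the query space. At step $t=0,1,\dots,n$ it applies the strategy to the $t$th waiting coordinate (empty if $t>h$) together with the query space. It stores the answer part in the $t$th of $n+1$ copies of the answer space. Between steps it makes one query, during which the waiting and stored parts sit on a blank question. Every step is a contraction, and $n$ queries are made.

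By \eqref{eqn:series}, the stored vectors are the coefficients of $z^0,\dots,z^n$ in $\alpha(z)\Psi(z)$. Compare them with the coefficients of $z^d\alpha(z)\bigotimes_r\psi_{x_r}$. This polynomial has degree at most $n$, so its coefficients form a unit vector, supported on the right answers. The inner product of the two vectors is
$$
\frac1{2\pi}\int_{-\pi}^\pi|\alpha(e^{i\theta})|^2e^{-id\theta}G(e^{i\theta})\,d\theta=1+O(k/h^2+1/h),
$$
by \eqref{eqn:delay}, \eqref{eqn:smooth} and the Cauchy--Schwarz inequality. The probability of success is at least the squared modulus of this number.
\end{proof}

\begin{theorem}\label{thm:sum}
Fix a problem with a success score, and let $0<\epsilon<1$. The least number of queries which solves all $k$ copies with probability at least $1-\epsilon$ is
\begin{enumerate}
\item $kL+O(\sqrt k)$, if the input is drawn from $p^{\times k}$;
\item $kL^*+O(\sqrt k)$, if this probability is required on every input.
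\end{enumerate}
Moreover, $P_k(n)\leq\exp\bigl(-(kL-n)^2/(4ck)\bigr)$ for $n<kL$, with $c$ as in Lemma~\ref{lem:slope}.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:exp} and Lemma~\ref{lem:slope} give $P_k(n)\leq\exp(\lambda(n-kL)+ck\lambda^2)$. Taking $\lambda=(kL-n)/(2ck)$ proves the last statement, and with it the lower bound in (1).

For the upper bound in (1), apply Lemma~\ref{lem:pulse} to an optimal solution with $h=\lceil B\sqrt k\rceil$ and $n=\lceil kL\rceil+2h$. By Chebyshev's inequality, $\sum_r\|v_{x_r}\|^2>n-h$ has probability $O(B^{-2})$. The total probability of failure is less than $\epsilon$ when $B$ is a large constant. The upper bound in (2) is the same, except that there are no exceptional inputs.

It remains to prove the lower bound in (2). The vectors $(\|v_x\|^2)_{x\in X}$ which come from solutions form a convex set, as one sees by taking weighted direct sums. This set misses the open set on which all coordinates are less than $L^*$. Separating the two gives a density $\pi$ with $\sum_x\pi(x)\|v_x\|^2\geq L^*$ for every solution.

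Restrict the problem to the support of $\pi$. A solution of the restricted problem extends to all of $X$ at arbitrarily small cost in $\sum_x\pi(x)\|v_x\|^2$, because in each repair the large entry can be given to an input outside the support. So the restricted problem, with density $\pi$, has $L\geq L^*$. Now apply (1) to it.
\end{proof}

For a Boolean function $f:X\to\{0,1\}$ with $X\subseteq\{0,1\}^N$, the general adversary bound has the following dual form \cite{Reichardt}. It is the minimum of $\max_x\sum_\ell\|u_{x,\ell}\|^2$ over vectors $u_{x,\ell}$ such that
\begin{equation}\label{eqn:advpm}
\sum_{\ell:\,x_\ell\neq x'_\ell}\ip{u_{x,\ell}}{u_{x',\ell}}=1\qquad\text{whenever }f(x)\neq f(x').
\end{equation}

\begin{corollary}\label{cor:adv}
Fix a Boolean function $f$, total or partial, and let $0<\epsilon<1$. Computing $k$ copies of $f$ with worst-case error at most $\epsilon$ takes $\frac12\ADV(f)k+O(\sqrt k)$ queries. If $\epsilon<1/2$, the same is true of computing only the parity of the $k$ values.
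\end{corollary}
\begin{proof}
Let $v_{x,\ell}$ be the component of $v_x$ on the question $(\ell,1)$. The left side of \eqref{eqn:adv} is $2\sum_{\ell:\,x_\ell\neq x'_\ell}\ip{v_{x,\ell}}{v_{x',\ell}}$. So any solution gives vectors $u_{x,\ell}=\sqrt2\,v_{x,\ell}$ satisfying \eqref{eqn:advpm}. Conversely, from such vectors we get a solution by taking
$$
v_{x,\ell}=2^{-1/2}\,u_{x,\ell}\otimes|x_\ell\oplus f(x)\rangle,\qquad \psi_x=|f(x)\rangle.
$$
Hence $L^*=\frac12\ADV(f)$, and Theorem~\ref{thm:sum} applies.

The sign score $(-1)^{f(x)+y}$ is at most the success score, so its program $S(\lambda)$ is no larger. The bound on $P_k(n)$ in Theorem~\ref{thm:sum} therefore also bounds the correlation with the parity. Using the density $\pi$ from that proof gives the lower bound for parity. The upper bound is immediate.
\end{proof}

The order of the error term cannot be improved in general. The best probability of reading $k$ uniform bits with $n$ queries is $2^{-k}\sum_{i\leq n}\binom ki$ \cite{vD,FGGS}, and this passes from near 0 to near 1 over a range of order $\sqrt k$.

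\section{Back To The Boxes}\label{sec:6}

In the search problem the inputs are the strings of weight one in $\{0,1\}^N$, and we label them by the position of the prize. The question about box $j$ has phase $-1$ on input $j$ and phase $1$ on the others.

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
By Theorem~\ref{thm:sum} we need only compute $L$. Different inputs have different answers, so \eqref{eqn:adv} reads
\begin{equation}\label{eqn:pairs}
\ip{v_{i,i}}{v_{j,i}}+\ip{v_{i,j}}{v_{j,j}}=\tfrac12\qquad(i\neq j).
\end{equation}
Put $t_i=p(i)\|v_{i,i}\|^2$. The Cauchy--Schwarz inequality gives
$$
\frac14\leq\frac{t_i+t_j}{p(i)p(j)}\Bigl(p(j)\|v_{j,i}\|^2+p(i)\|v_{i,j}\|^2\Bigr).
$$
Summing over pairs, we obtain
$$
\sum_ip(i)\|v_i\|^2\geq\sum_it_i+\frac14\sum_{i<j}\frac{p(i)p(j)}{t_i+t_j}.
$$
For any $t_i\geq0$ which make the right side finite, equality is attained by the scalars
\begin{equation}\label{eqn:scalars}
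v_{i,i}=\sqrt{t_i/p(i)},\qquad v_{i,j}=\frac{\sqrt{p(j)t_j}}{2(t_i+t_j)}\quad(j\neq i),
\end{equation}
which satisfy \eqref{eqn:pairs}. Now write $t_i=tq(i)$ with $q$ a density. The minimum of $t+A/(4t)$ over $t>0$ is $\sqrt A$, and the formula follows. When $p$ is uniform, convexity and symmetry show that the uniform $q$ is best. Then $L^2=\binom N2\frac1{2N}=\frac{N-1}4$.
\end{proof}

For two boxes the formula gives $L=\sqrt{p(1)p(2)}$. This is the work per bit of reading independent biased bits, and fair bits give van Dam's rate of $\frac12$. For four equally likely boxes it gives $\sqrt3/2$, which is less than the single query that solves one row. In general $L$ can be estimated without carrying out the minimization.

\begin{corollary}
If $p(1)\geq p(2)\geq\cdots\geq p(N)$, then
$$
\frac34\sum_ip(i)\sqrt{i-1}\ \leq\ L\ \leq\ \sqrt{\frac\pi2}\,\sum_ip(i)\sqrt i .
$$
\end{corollary}
\begin{proof}
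Restricting a solution to the first $n$ boxes gives $\sum_{i\leq n}\|v_i\|^2\geq\frac12n\sqrt{n-1}$. The right side increases by at least $\frac34\sqrt{n-1}$ in passing from $n-1$ to $n$. Summation by parts now gives the lower bound.

The scalars \eqref{eqn:scalars} satisfy \eqref{eqn:pairs} with any positive weights in place of $p(i)$. Take the weights $i^{-3/2}$, and take $t_i=\kappa/i$ with $\kappa=\sqrt{\pi/8}$. Then
$$
\|v_i\|^2\leq\kappa\sqrt i+\frac{i^2}{4\kappa}\int_0^\infty\frac{du}{\sqrt u\,(i+u)^2}=\Bigl(\kappa+\frac\pi{8\kappa}\Bigr)\sqrt i=\sqrt{\frac{\pi i}2},
$$
which gives the upper bound.
\end{proof}

When the boxes are equally likely, the exponent can be written down as well.

\begin{theorem}\label{thm:uniform}
For $N\geq2$ equally likely boxes and $R>0$, the best probability of locating all $k$ prizes with $\lfloor Rk\rfloor$ queries is $e^{kE(R)+o(k)}$, where
$$
E(R)=\inf_{u>0}\left[2R\operatorname{arsinh}\Bigl(\frac{2\sqrt{N-1}}N\sinh u\Bigr)+\log\frac{1+(N-1)e^{-2u}}N\right].
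$$
\end{theorem}
\begin{proof}
We compute $S(\lambda)$. Let $e_i$ be the $i$th coordinate vector, so that $W_i=e_ie_i^*$. Averaging over permutations of the boxes, we may assume that $\Gamma$ is one scalar on $\delta$ and another on its orthogonal complement. Both are positive, since \eqref{eqn:dual} implies $\Gamma\succeq I/N$. Call them $a$ and $ae^{2u}$. The condition $W_i\preceq\Gamma$ is equivalent to $e_i^*\Gamma^{-1}e_i\leq1$, that is, to
$$
a\geq\frac{1+(N-1)e^{-2u}}N.
$$

Both $\Gamma$ and $\Omega_j$ preserve the plane spanned by $\delta$ and $e_j$, and $\Omega_j$ is the identity on its orthogonal complement. In an orthonormal basis of the plane beginning with $\delta$, the matrix $\Omega_j$ is a reflection whose off-diagonal entries have modulus $s=2\sqrt{N-1}/N$. On this plane $\Gamma^{-1}\Omega_j\Gamma\Omega_j$ has positive eigenvalues, determinant 1, and trace $2+4s^2\sinh^2u$. Its eigenvalues are at most $e^\lambda$ exactly when the trace is at most $2\cosh\lambda$, that is, when $s|\sinh u|\leq\sinh(\lambda/2)$.

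The best choice is the largest permitted $u$. Thus $S(\lambda)=(1+(N-1)e^{-2u})/N$ with $\lambda=2\operatorname{arsinh}(s\sinh u)$, and Theorem~\ref{thm:exp} completes the proof.
\end{proof}

For large $N$, Grover's algorithm exceeds the rate $\frac12\sqrt{N-1}$ by a factor of $\pi/2$. Lemma~\ref{lem:pulse} suggests reading this factor as the price of finishing one search before starting the next. A searcher with many rows does not have to pay it.

\end{document}
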